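# Second-order conditions for a global minimum under local hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ginchev and Ivanov proved that a second-order Karush–Kuhn–Tucker point is a global minimizer when the objective function is second-order pseudoconvex and the active constraints are quasiconvex at this point. We replace these global convexity hypotheses by local ones. Suppose that the data are $C^1$ on an open convex set, the feasible set is path connected, and each sublevel set has a compact part on which local generalized convexity fails. Then a second-order Karush–Kuhn–Tucker point is a global minimizer if every Fritz John point of the same or higher value is a local minimizer, a point of local generalized convexity, or a *deep saddle*. At a deep saddle the data are locally $C^2$, and every Lagrangian Hessian has at least $\max\{2,\kappa\}$ negative eigenvalues on the common kernel of the gradients of the objective and the active constraints. Here $\kappa$ is the number of independent linear relations among these gradients. No constraint qualification or nondegeneracy is assumed, and the bound $\max\{2,\kappa\}$ is exact for every $\kappa$. This criterion and the theorem of Ginchev and Ivanov are the two end cases of one theorem.

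*Keywords:* Second-order optimality conditions; Global minimum; Second-order pseudoconvex functions; Fritz John points; Morse index

## 1. Introduction

The Karush–Kuhn–Tucker (KKT) conditions are local, so an additional hypothesis is needed before they certify a global minimum. We study this question for the problem

$$\text{Minimize } f_0(x)\quad\text{subject to } x\in X,\quad f_i(x)\le 0,\quad i=1,\dots,m, \tag{P}$$

where $X\subset\mathbf R^n$ is open and the functions $f_i$ are defined on $X$.

The traditional hypothesis is generalized convexity. Mangasarian [15] assumed a pseudoconvex objective function and quasiconvex constraints. Ginchev and Ivanov [6, Theorem 1] used second-order conditions and a second-order pseudoconvex objective function. Their theorem was extended to vector problems [9,20] and to second-order KKT-pseudoconvex and invex problems [8,9]. In these results the candidate is compared with every better feasible point, however distant.

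Critical point theory offers another approach. For unconstrained problems, mountain pass theorems give conditions for global optimality and for connected sublevel sets [11,16,18], and the Morse index of a mountain pass point can be estimated [7,14]. For constrained problems Morse theory is available under linear independence and nondegeneracy [10]. These assumptions exclude the degenerate stationary points for which second-order pseudoconvexity was designed.

We prove a theorem that joins the two approaches. It depends on a level $\beta$. A pseudoconvexity hypothesis is imposed only on the connected component of the candidate below this level. At and above the level, the Fritz John points are subject to local conditions. For finite $\beta$ we also require $C^1$ data, a path connected feasible set and a compactness condition. The case $\beta=+\infty$ contains [6, Theorem 1]. When $\beta$ is the value of the candidate, no global convexity hypothesis on the functions remains. The feasible set may then be nonconvex, and there may be saddle points, local maximizers, continua of stationary points and abnormal multipliers.

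Section 2 contains the sufficient conditions. They rest on a local analysis, carried out in Section 3, and on a connectedness argument, given in Section 4. Section 5 shows that the index bound is exact. Section 6 relates the results to earlier work.

## 2. Sufficient conditions for a global minimum

Let $S$ be the feasible set, and put

$$S_c=\{x\in S\mid f_0(x)\le c\},\qquad S_c^<=\{x\in S\mid f_0(x)<c\}.$$

For $x\in S$ let $I(x)$ be the set of indices of the active constraints, and let $J(x)=\{0\}\cup I(x)$. A direction $d$ is *critical* at $x$ if $\nabla f_i(x)d\le0$ for all $i\in J(x)$. For a function $f$ differentiable at $x$ we write

$$f''(x,d)=\limsup_{t\to+0}\ 2t^{-2}\big(f(x+td)-f(x)-t\nabla f(x)d\big).$$

When the limit exists, this is the second-order directional derivative used in [6].

A point $x\in S$ is a *second-order KKT point* if the functions $f_i$, $i\in J(x)$, are differentiable at $x$ and, for each critical direction $d$, there are $\lambda_i\ge0$ such that $L=f_0+\sum_{i\in I(x)}\lambda_if_i$ satisfies

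$$\nabla L(x)=0,\qquad L''(x,d)\ge0 .$$

Following [5], we call $f$ *2-pseudoconvex at $x$ relative to a set $C$* if for each $y\in C$ with $f(y)<f(x)$ we have $\nabla f(x)(y-x)\le 0$, and $f''(x,y-x)<0$ in case of equality. If this holds at every $x\in C$, then $f$ is *2-pseudoconvex on $C$*. The function $f$ is *quasiconvex at $x$* if $f(y)\le f(x)$ implies $f\le f(x)$ on $[x,y]\cap X$.

**Theorem 1.** (See [6].) *Let $\bar x$ be a second-order KKT point at which the functions $f_i$, $i\in J(\bar x)$, have second-order directional derivatives in all critical directions. If $f_0$ is 2-pseudoconvex at $\bar x$ relative to $X$, and $f_i$, $i\in I(\bar x)$, are quasiconvex at $\bar x$, then $\bar x$ is a global minimizer.*

The proof uses the following relation between points $x,y\in S$, which was isolated in [9]:

$$\begin{aligned}
&\nabla f_i(x)(y-x)\le0\quad\text{for all } i\in J(x);\\
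&\nabla f_0(x)(y-x)=0\ \Longrightarrow\ f_0''(x,y-x)<0;\\
&\nabla f_i(x)(y-x)=0,\ i\in I(x)\ \Longrightarrow\ f_i''(x,y-x)\le0 .
\end{aligned}\tag{1}$$

Relation (1) holds if $f_0(y)<f_0(x)$, $f_0$ is 2-pseudoconvex at $x$ relative to a set containing $y$, and $f_i(x+t(y-x))\le0$ for $i\in I(x)$ and all small $t>0$. We recall the argument of [6].

**Lemma 1.** *If $x$ is a second-order KKT point, then no $y$ satisfies* (1).

**Proof.** Suppose that (1) holds. Then $d=y-x$ is critical. For the corresponding multipliers, $\nabla L(x)d=0$ forces $\nabla f_0(x)d=0$, and $\nabla f_i(x)d=0$ whenever $\lambda_i>0$. Hence

$$L''(x,d)\le f_0''(x,d)+\sum_{\lambda_i>0}\lambda_if_i''(x,d)<0,$$

a contradiction. □

We now introduce the local hypotheses. Let $f_i\in C^1(X)$, $i=0,\dots,m$. For $x\in S$ put

$$\Lambda(x)=\Big\{\lambda\in\mathbf R^{J(x)}\ \Big|\ \lambda\ge0,\ \sum\lambda_i=1,\ \sum\lambda_i\nabla f_i(x)=0\Big\}.$$

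Thus $x$ is a *Fritz John point* when $\Lambda(x)\ne\emptyset$.

**Definition 1.** A point $x\in S$ is a *convex point* if there is an open ball $U\subset X$ centered at $x$ such that $S\cap U$ is convex and $f_0$ is 2-pseudoconvex on $S\cap U$.

This is the case, for instance, if $f_0$ is 2-pseudoconvex and the active constraints are quasiconvex on some small ball around $x$.

**Definition 2.** Let $x$ be a Fritz John point near which the functions $f_i$, $i\in J(x)$, are $C^2$. Put

$$E(x)=\bigcap_{i\in J(x)}\ker\nabla f_i(x),\qquad \kappa(x)=|J(x)|-\operatorname{rank}\{\nabla f_i(x)\mid i\in J(x)\}.$$

Let $\nu(x)$ be the minimum, over $\lambda\in\Lambda(x)$, of the number of negative eigenvalues of the quadratic form $\sum\lambda_i\nabla^2f_i(x)$ on $E(x)$. We call $x$ a *deep saddle* if

$$\nu(x)\ge\max\{2,\kappa(x)\}. \tag{2}$$

If the gradients of the active constraints are linearly independent, then $\kappa(x)=1$ and (2) asks for two negative eigenvalues. The Hessians may be singular.

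For a real number $\beta$ we say that *condition* $(\mathrm H_\beta)$ holds if:

- **(H1)** $f_i\in C^1(X)$ for all $i$, the set $S$ is path connected, and either $X$ is convex or all the sets $S_c$ are closed in $\mathbf R^n$;
- **(H2)** for each real $c$, the points of $S_c$ that are not convex points form a compact set;
- **(H3)** each Fritz John point $x$ with $f_0(x)\ge\beta$ is a convex point, a local minimizer, or a deep saddle.

Condition $(\mathrm H_{+\infty})$ imposes nothing. The convex points form an open subset of $S$, so (H2) holds if all the sets $S_c$ are compact. It also holds, without any boundedness, if all feasible points are convex points.

The next proposition is proved in Sections 3 and 4.

**Proposition 1.** *A deep saddle is never a second-order KKT point. If $(\mathrm H_\beta)$ holds and $\beta\le b<+\infty$, then the sets $S_b$ and $S_b^<$ are connected, and each local minimizer with value $b$ is a global minimizer.*

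For $\bar x\in S$ and $f_0(\bar x)<\beta<+\infty$, let $W_\beta$ be the connected component of $\bar x$ in $S^<_\beta$. Put $W_\beta=\emptyset$ for $\beta=f_0(\bar x)$, and $W_{+\infty}=S$. Our main result is the following.

**Theorem 2.** *Let $\bar x$ be a second-order KKT point of* (P), *and let $f_0(\bar x)\le\beta\le+\infty$. Suppose that $(\mathrm H_\beta)$ holds, and that* (1) *holds for $x=\bar x$ and every $y\in W_\beta$ with $f_0(y)<f_0(\bar x)$. Then $\bar x$ is a global minimizer.*

**Proof.** Let $\beta>f_0(\bar x)$. Then $W_\beta=S_\beta^<$, by definition if $\beta=+\infty$ and by Proposition 1 otherwise. Every feasible $y$ with $f_0(y)<f_0(\bar x)$ therefore satisfies (1). By Lemma 1 there is no such $y$.

Let $\beta=f_0(\bar x)$. The direction $d=0$ shows that $\bar x$ is a Fritz John point. It is not a deep saddle, so by (H3) it is a local minimizer or a convex point. In the latter case let $U$ be as in Definition 1. Every $y\in S\cap U$ with $f_0(y)<f_0(\bar x)$ satisfies (1), because $[\bar x,y]\subset S$. By Lemma 1, $\bar x$ is again a local minimizer. By Proposition 1 it is a global one. □

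With $\beta=+\infty$ we recover Theorem 1. The other end case is the following criterion.

**Corollary 1.** *Suppose that* (H1) *and* (H2) *hold, and let $\bar x$ be a second-order KKT point. If every Fritz John point $x$ with $f_0(x)\ge f_0(\bar x)$ is a convex point, a local minimizer, or a deep saddle, then $\bar x$ is a global minimizer.*

Under the usual regularity at the candidate alone, the conditions are also necessary.

**Corollary 2.** *Let $\bar x\in S$ and let $(\mathrm H_\beta)$ hold with $\beta=f_0(\bar x)$. Suppose that the functions $f_i$, $i\in J(\bar x)$, have finite second-order directional derivatives at $\bar x$ in the critical directions, and that some $u$ satisfies $\nabla f_i(\bar x)u<0$ for all $i\in I(\bar x)$. Then $\bar x$ is a global minimizer if and only if it is a second-order KKT point.*

**Proof.** Sufficiency is Corollary 1. By the Fritz John part of [6, Theorem 6], at a local minimizer with such data each critical direction $d$ admits $\lambda\in\Lambda(\bar x)$ with $\sum\lambda_if_i''(\bar x,d)\ge0$. The existence of $u$ gives $\lambda_0>0$. □

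**Example 1.** Let $n\ge4$, write $x=(x_1,x')$, and let $e_1,e_2$ be the first two unit vectors. Take

$$f_0=x_1|x_1|,\qquad f_1=\log(1+|x'|^2)-\tfrac12-x_1,\qquad f_{2,3}=1-|x-3e_1\mp e_2|^2 .$$

The objective function is $C^1$ and 2-pseudoconvex, but it is neither $C^2$ nor pseudoconvex. The set $S$ is obtained from $\{f_1\le0\}$ by removing two tangent balls that lie in its interior. It is path connected, and the sets $S_c$ are compact. The Fritz John points are:

- the point $\bar x=-e_1/2$ and all feasible points with $x_1=0$, which are convex points because $f_1$ is convex for $|x'|<1$;
- the points $4e_1\pm e_2$, where $\kappa=1$ and $\nu=n-1$;
- the point $3e_1$, where $\lambda_0=0$, $\kappa=1$ and $\nu=n-2$.

The point $\bar x$ is a second-order KKT point with $\lambda_1=1$, so Corollary 1 applies. Theorem 1 does not apply, since $f_1$ is not quasiconvex at $\bar x$. Indeed, $f_1$ vanishes at $y=(\log17-\frac12)e_1+4e_2$ and is positive at $(\bar x+y)/2$.

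## 3. Local structure of the sublevel sets

We first single out the property that prevents two parts of a sublevel set from merging at a given point. Open balls are denoted by $B(x,r)$.

**Definition 3.** Let $f$ be continuous on $Y\subset\mathbf R^n$. We call $x\in Y$ a *simple descent point* of $f$ on $Y$ if every neighbourhood $V$ of $x$ in $Y$ contains a relatively open neighbourhood $U$ of $x$ such that:

- **(D1)** $U$ contains no local minimizer of $f$ on $Y$ with value $f(x)$;
- **(D2)** the set $\{y\in U\mid f(y)<f(x)\}$ lies in a connected subset of $\{y\in V\mid f(y)<f(x)\}$.

This property is local. Throughout this section $f_i\in C^1(X)$ for all $i$.

**Lemma 2.** *Let $f_0$ be 2-pseudoconvex on a convex set $C\subset X$. Then each $x\in C$ is a minimizer or a simple descent point of $f_0$ on $C$.*

**Proof.** The function $f_0$ is quasiconvex on $C$ (cf. [5]). To see this, let $y,y'\in C$ and $\varphi(t)=f_0(y+t(y'-y))$. At any $t\in(0,1)$ with $\varphi(t)>\max\{\varphi(0),\varphi(1)\}$, 2-pseudoconvexity applied towards both $y$ and $y'$ gives $\varphi'(t)=0$. So $\varphi$ would be constant on a maximal open interval of such $t$, contrary to continuity at its ends.

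Consequently the strict sublevel sets of $f_0$ on $C\cap B(x,r)$ are convex, which gives (D2). Suppose that $z\in C$ and $f_0(z)<f_0(x)$. If $y\in C$ and $f_0(y)=f_0(x)$, then 2-pseudoconvexity gives $f_0(y+t(z-y))<f_0(y)$ for small $t>0$. This proves (D1). □

**Lemma 3.** *A feasible point that is not a Fritz John point is a simple descent point of $f_0$ on $S$.*

**Proof.** By Gordan's theorem there is a unit vector $d$ with $\nabla f_i(x)d<0$ for all $i\in J(x)$. Choose an arbitrarily small $r>0$ such that on $B(x,2r)\subset X$ these inequalities persist and the constraints inactive at $x$ are negative. Inside this ball, motion in the direction $d$ preserves feasibility and strictly decreases $f_0$. Hence (D1) holds.

The point $z=x+rd$ satisfies $f_i(z)<f_i(x)$ for $i\in J(x)$. Thus $B(z,\delta)\subset S^<_{f_0(x)}$ for some $\delta\in(0,r)$. Every $y\in B(x,\delta)\cap S^<_{f_0(x)}$ is joined to $B(z,\delta)$ by the segment $[y,y+rd]\subset S^<_{f_0(x)}$. This gives (D2). □

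For deep saddles we need a fact about quadratic inequalities. It belongs to the theory of Agrachev [1] and Agrachev and Lerario [2], and we prove it by their method. We use Čech cohomology with coefficients in $\mathbf Z_2$. For the Vietoris–Begle theorem and Alexander duality see [17], and for the Leray spectral sequence see [4].

**Lemma 4.** *Let $\Lambda$ be a nonempty compact convex set of dimension $p$, and let $\lambda\mapsto Q_\lambda$ be an affine map into the quadratic forms on a Euclidean space $E$. If each $Q_\lambda$ has at least $\max\{2,p+1\}$ negative eigenvalues, then the set*

$$\Omega=\{e\in E\mid Q_\lambda(e)<0\text{ for all }\lambda\in\Lambda\}$$

*is nonempty and connected.*

**Proof.** If $p=0$, then $\Omega$ deformation retracts onto the negative spectral subspace with the origin removed. This subspace has dimension at least two, so the claim holds.

Let $p\ge1$. The set $\Omega$ is the projection of the corresponding set for the forms $Q_\lambda(e)+|s|^2$ on $E\times\mathbf R^2$. We may therefore assume that each $Q_\lambda$ has at least two positive eigenvalues. Put $N=\dim E$ and $q_0=N-p-2\ge1$. Let $\Sigma$ be the unit sphere of $E$, and consider the compact sets

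$$F=\Sigma\setminus\Omega,\qquad Z=\{(\lambda,e)\in\Lambda\times\Sigma\mid Q_\lambda(e)\ge0\}.$$

The projection $Z\to F$ is surjective and has compact convex fibres. By the Vietoris–Begle theorem, $H^*(F)\cong H^*(Z)$.

Consider the other projection $\pi:Z\to\Lambda$. Shrinking the negative spectral component retracts the fibre over $\lambda$ onto the unit sphere of the nonnegative spectral subspace of $Q_\lambda$. The dimension of this sphere lies between $1$ and $q_0$. It equals $q_0$ exactly on the set $\Lambda'$ where $Q_\lambda$ has $p+1$ negative eigenvalues. The set $\Lambda'$ is compact, since the number of negative eigenvalues is lower semicontinuous and is at least $p+1$.

The Leray spectral sequence of $\pi$ converges to $H^*(Z)$. Its second page consists of the groups $H^i(\Lambda;\mathcal R^q)$, where the stalk of $\mathcal R^q$ at $\lambda$ is $H^q(\pi^{-1}(\lambda))$. These groups vanish if $i>p$ or $q>q_0$. Since $p+q_0=N-2$, the only possibly nonzero group of total degree at least $N-2$ is $H^p(\Lambda;\mathcal R^{q_0})$.

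The sheaf $\mathcal R^{q_0}$ vanishes outside $\Lambda'$. On $\Lambda'$ the spectral subspaces vary continuously, so the restriction of $\mathcal R^{q_0}$ to $\Lambda'$ is locally constant with stalk $\mathbf Z_2$, and hence constant. Thus

$$H^p(\Lambda;\mathcal R^{q_0})=H^p(\Lambda')=0,$$

because $\Lambda'$ is a compact subset of a $p$-dimensional affine space and $p\ge1$.

We conclude that $H^{N-1}(F)=H^{N-2}(F)=0$. The first equality shows that $F\neq\Sigma$. The second and Alexander duality show that $\Sigma\setminus F$ is connected. So is the cone $\Omega$ over it. □

The following lemma is the central step.

**Lemma 5.** *A deep saddle is a simple descent point of $f_0$ on $S$, and it is not a second-order KKT point.*

**Proof.** We may assume that the point is $x=0$ and that $f_0(0)=0$. Write $J,\Lambda,E,\kappa$ for the objects attached to it. Put $a_i=\nabla f_i(0)$, $Q_i(e)=e^T\nabla^2f_i(0)e$ and $Q_\lambda=\sum\lambda_iQ_i$. Let $P$ be the orthogonal projection onto $E^\perp$. We have

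$$\dim E=n-|J|+\kappa,\qquad \dim\Lambda\le\kappa-1 .$$

By (2) and Lemma 4, the set $\Omega=\{e\in E\mid Q_\lambda(e)<0\text{ for all }\lambda\in\Lambda\}$ is nonempty and connected. Any $e\in\Omega$ is a critical direction along which $L''(0,e)<0$ for all KKT multipliers. This proves the second claim.

By (2) and the compactness of $\Lambda$, there is $\varepsilon>0$ such that the $\kappa$-th smallest eigenvalue of $Q_\lambda$ on $E$ is less than $-2\varepsilon$ for all $\lambda\in\Lambda$. Choose $\Gamma>0$ with $\|\nabla^2f_i(0)\|\le\Gamma$ for $i\in J$, and put

$$\eta=\min\{1,\varepsilon/(16\Gamma)\},\qquad M=12\Gamma/\eta^2 .$$

For $p\in\mathbf R^n$ and $\alpha\in\mathbf R^J$ define

$$\Phi_{p,\alpha}(y)=\max_{i\in J}\big(f_i(y)-\alpha_i\big)+\varepsilon|y-p|^2+M|P(y-p)|^2 .$$

*Step 1. There is $\rho>0$ such that no function $\Phi_{p,\alpha}$ with $|p|\le\rho$ has a local minimizer $y$ with $|y|\le2\rho$.*

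Otherwise there are $p_j\to0$, vectors $\alpha^j$, and local minimizers $y_j\to0$ of $\Phi_{p_j,\alpha^j}$. The point $y_j$ is the unique minimizer of $\Phi_{p_j,\alpha^j}(y)+|y-y_j|^4$ on a closed ball around $y_j$ of radius at most $1/j$. Replace the maximum in this function by

$$\tau\log\sum_{i\in J}\exp\big((f_i(y)-\alpha_i^j)/\tau\big).$$

This changes the function by at most $\tau\log|J|$. Hence, for a small $\tau=\tau_j>0$, the new $C^2$ function has a minimizer $y_j'$ in the interior of that ball.

Let $\lambda^j$ be the normalized exponential weights at $y_j'$. Stationarity gives $\sum\lambda_i^j\nabla f_i(y_j')\to0$. The second derivative of the smoothed maximum in a direction $v$ is

$$\sum\lambda_i^j\,v^T\nabla^2f_i(y'_j)v+\frac1{\tau_j}\Big[\sum\lambda_i^j\big(\nabla f_i(y_j')v\big)^2-\Big(\sum\lambda_i^j\nabla f_i(y_j')v\Big)^2\Big].$$

Choose a subspace $T_j$ of dimension $n-|J|+1$ on which all the functionals $\nabla f_i(y'_j)$, $i\in J$, coincide. The bracket vanishes on $T_j$.

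Passing to a subsequence, we have $\lambda^j\to\lambda\in\Lambda$ and $T_j\to T$. The functionals $a_i$ coincide on $T$, and $\sum\lambda_ia_i=0$. Thus $T\subset E$, and $T$ has codimension $\kappa-1$ in $E$. The second-order necessary condition at $y_j'$ gives, in the limit,

$$Q_\lambda(v)+2\varepsilon|v|^2\ge0\quad\text{for all }v\in T .$$

But $T$ has a nonzero vector in common with the span of the first $\kappa$ eigenvectors of $Q_\lambda$ on $E$. This contradicts the choice of $\varepsilon$.

Fix a neighbourhood $V$ of $0$ in $X$. Decrease $\rho$ so that the closed ball of radius $3\rho$ lies in $V$ and the constraints inactive at $0$ are negative on it. If a feasible $p$ with $|p|\le\rho$ were a local minimizer of (P), it would be a local minimizer of $\Phi_{p,\alpha}$ with $\alpha_i=f_i(p)$. So Step 1 proves (D1).

*Step 2. If $|p|\le\rho$ and $0<r\le\rho$, then there is a compact connected set $A\subset\operatorname{cl}B(p,r)$ that contains $p$ and a point $q$ with $|q-p|=r$, and on which*

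$$f_i(y)\le f_i(p)-\varepsilon|y-p|^2-M|P(y-p)|^2,\qquad i\in J. \tag{3}$$

Let $\Phi=\Phi_{p,\alpha}$ with $\alpha_i=f_i(p)$, so that $\Phi(p)=0$. For $\delta>0$ let $A_\delta$ be the component of $p$ in $\{y\in\operatorname{cl}B(p,r)\mid\Phi(y)\le\delta\}$.

Suppose that $A_\delta$ misses the sphere $|y-p|=r$. A minimizer of $\Phi$ on $A_\delta$ has value at most $0<\delta$, so a small ball around it lies in $A_\delta$. It is then a local minimizer of $\Phi$, contrary to Step 1. Thus the nested compact connected sets $A_\delta$ all meet the sphere. Their intersection $A$ has the required properties.

*Step 3. A connected reference set.*

For $(e,z)\in E\times E^\perp$ put

$$m_i(e,z)=a_iz+\tfrac12Q_i(e),\qquad m=\max_{i\in J}m_i .$$

Linear programming duality gives

$$\min_{z\in E^\perp} m(e,z)=\tfrac12\max_{\lambda\in\Lambda}Q_\lambda(e).$$

So the open set $G=\{m<0\}$ projects onto $\Omega$. The projection is open and has convex fibres, and therefore $G$ is connected.

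The set $\{e\in E\mid |e|\le2,\ \min_zm(e,z)\le-3\varepsilon/4\}$ is compact. By a finite covering argument there is $R>0$ such that each of its points $e$ admits $z'$ with $|z'|\le R$ and $m(e,z')\le-\varepsilon/2$. The compact set

$$K_0=\{(e,z)\mid |e|\le2,\ |z|\le R,\ m(e,z)\le-\varepsilon/2\}$$

lies in the connected open set $G$. Hence it lies in a compact connected set $K\subset G$.

Uniformly on $K$, we have $r^{-2}f_i(re+r^2z)\to m_i(e,z)$ as $r\to+0$. We can thus fix $r\in(0,\rho]$ so small that $rR\le\eta$, that the connected set

$$K_r=\{re+r^2z\mid(e,z)\in K\}$$

lies in $V\cap S_0^<$, and that

$$\big|f_i(y)-a_iy-\tfrac12Q_i(y)\big|\le\Gamma\eta r^2\quad\text{for }|y|\le3r,\ i\in J. \tag{4}$$

If $|e|\le2$ and $|rz|\le\eta$, then $\frac12|Q_i(e+rz)-Q_i(e)|\le3\Gamma\eta$. Together with (4) this gives

$$\big|r^{-2}f_i(re+r^2z)-m_i(e,z)\big|\le4\Gamma\eta\le\varepsilon/4\quad\text{for }|e|\le2,\ |rz|\le\eta. \tag{5}$$

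*Step 4. Every $p\in S_0^<$ with $|p|<\eta r/2$ is connected to $K_r$ within $V\cap S_0^<$.*

Take $A$ and $q$ from Step 2. By (3), $A\subset V\cap S_0^<$ and

$$f_i(q)\le-\varepsilon r^2-M|P(q-p)|^2,\qquad i\in J. \tag{6}$$

Since $|q|\le2r$, inequality (4) gives $\sum\lambda_if_i(q)\ge-3\Gamma r^2$ for $\lambda\in\Lambda$. By (6) and the choice of $M$, we get $|P(q-p)|\le\eta r/2$, and hence $|Pq|\le\eta r$.

We can therefore write $q=re+r^2z$ with $(e,z)\in E\times E^\perp$, $|e|\le2$ and $|rz|\le\eta$. From (5) and (6) we obtain $m(e,z)\le-3\varepsilon/4$. By Step 3 there is $z'$ with $(e,z')\in K_0$.

For $\zeta\in[z,z']$ we have $|r\zeta|\le\eta$ and, by convexity, $m(e,\zeta)\le-\varepsilon/2$. By (5), $f_i(re+r^2\zeta)\le-\varepsilon r^2/4$ for all $i\in J$. The segment from $q$ to $re+r^2z'\in K_r$ thus lies in $V\cap S_0^<$.

The union of $K_r$ with all these sets $A$ and all these segments is connected. This proves (D2) with $U=S\cap B(0,\eta r/2)$. □

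## 4. Connectedness of the sublevel sets

The next lemma replaces the deformation argument of critical point theory. It needs no regularity of the set near the local minimizers.

**Lemma 6.** *Let $f$ be continuous on a compact set $Y\subset\mathbf R^n$, and let $b<c$. Suppose that each $x\in Y$ with $b\le f(x)<c$ is a local minimizer or a simple descent point of $f$ on $Y$. Then every locally constant function $\chi$ from $\{f<b\}$, or from $\{f\le b\}$, to $\{0,1\}$ has a locally constant extension to $\{f<c\}$.*

**Proof.** We establish two extension properties for $b\le t<c$.

(i) *A locally constant $\chi$ on $\{f<t\}$ extends to $\{f\le t\}$.* Put $\chi=0$ at the local minimizers with value $t$. Near such a point, all points of $\{f\le t\}$ are again local minimizers with value $t$. So the extension is locally constant there.

Any other point $x$ with $f(x)=t$ is a simple descent point. Take $U_x$ from Definition 3 with $V=Y$. The set $U_x\cap\{f<t\}$ is nonempty by (D1), and $\chi$ is constant on it by (D2). Let $\chi(x)$ be this constant. If $x'\in U_x$ and $f(x')=t$, then $x'$ is not a local minimizer. Hence $U_x\cap U_{x'}$ meets $\{f<t\}$, and $\chi(x')=\chi(x)$. Thus $\chi$ is constant on $U_x\cap\{f\le t\}$.

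(ii) *A locally constant $\chi$ on $\{f\le t\}$ extends to $\{f<t+\delta\}$ for some $\delta>0$.* The compact sets $\chi^{-1}(0)$ and $\chi^{-1}(1)$ have disjoint open neighbourhoods in $Y$. By compactness their union contains $\{f<t+\delta\}$ for some $\delta>0$.

Now order by extension the pairs $(t,\chi')$, where $b<t\le c$ and $\chi'$ is a locally constant extension of $\chi$ to $\{f<t\}$. Such pairs exist by (i) and (ii). Every chain has an upper bound, because the sets $\{f<t\}$ are open in $Y$. By Zorn's lemma there is a maximal pair. By (i) and (ii) it has $t=c$. □

**Proof of Proposition 1.** The first assertion is contained in Lemma 5.

Let $(\mathrm H_\beta)$ hold and let $b\ge\beta$. Suppose that $S_b$ or $S_b^<$ is disconnected. Then it carries a locally constant function $\chi$ with values in $\{0,1\}$ and contains points $y_0,y_1$ with $\chi(y_0)\ne\chi(y_1)$. Join them by a path $\gamma$ in $S$. Take $c>b$ such that $f_0<c$ on $\gamma$.

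Let $D$ be the set of points of $S_c$ that are not convex points. It is compact by (H2). Choose a compact convex set $K$ whose interior contains $\gamma\cup D$ and for which $Y=S_c\cap K$ is compact. If $X$ is convex, a small closed neighbourhood of $\operatorname{conv}(\gamma\cup D)$ will do. If $S_c$ is closed, we take a large ball.

We check the hypothesis of Lemma 6 for $f_0$ on $Y$. Let $x\in Y$ and $b\le f_0(x)<c$.

- If $x$ is a convex point, then for a small ball $U$ around $x$ the set $Y\cap U=S\cap U\cap K$ is convex, and $f_0$ is 2-pseudoconvex on it. Lemma 2 applies.
- Otherwise $x\in D\subset\operatorname{int}K$, so $Y$ and $S$ coincide near $x$. By (H3) and Lemmas 3 and 5, $x$ is a local minimizer or a simple descent point.

By Lemma 6, the restriction of $\chi$ to the part of its domain lying in $Y$ has a locally constant extension to $Y\cap\{f_0<c\}$. This set contains $\gamma$. Hence $\chi(y_0)=\chi(y_1)$, a contradiction.

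Finally, let $\mathcal M$ be the set of local minimizers with value $b$. It is open in $S_b$. A point of $S_b\setminus\mathcal M$ either has value less than $b$ or, by (H3) and Lemmas 2, 3 and 5, is a simple descent point. By (D1), the set $S_b\setminus\mathcal M$ is also open in $S_b$. Since $S_b$ is connected, $\mathcal M\ne\emptyset$ implies $\mathcal M=S_b$. Then no feasible point has value less than $b$. □

## 5. Exactness of the hypotheses

One might expect two negative eigenvalues to suffice in (2), as they do without constraints. The next theorem shows that the bound must grow with $\kappa$, even under the Mangasarian–Fromovitz condition.

**Theorem 3.** *For every integer $\kappa\ge1$ there is a problem* (P) *with $C^2$ data on $X=\mathbf R^n$ that has the following properties.*

1. *The feasible set is path connected, the sets $S_c$ are compact, and the Mangasarian–Fromovitz condition holds at every feasible point.*
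2. *Each Fritz John point is a local minimizer or a deep saddle, except for one point $x^*$, at which $\kappa(x^*)=\kappa$ and $\nu(x^*)=\max\{2,\kappa\}-1$.*
3. *Some second-order KKT point is not a global minimizer.*

**Proof.** Put $k=\kappa-1$. For $(v,w)\in\mathbf R^k\times\mathbf R$ let

$$h(v,w)=(|v|^2+w^2)^2-14(|v|^2+w^2)+24w .$$

A critical point with $v\ne0$ would satisfy $|v|^2+w^2=7$, and then $\partial_wh=24$. Also $\partial_wh(0,w)=4(w-1)(w-2)(w+3)$. So $h$ has exactly three critical points:

| Point | Value | Hessian |
|---|---|---|
| $(0,1)$ | $11$ | $\operatorname{diag}(-24I_k,-16)$ |
| $(0,2)$ | $8$ | $\operatorname{diag}(-12I_k,20)$ |
| $(0,-3)$ | $-117$ | $\operatorname{diag}(8I_k,80)$ |

The last one is the global minimizer of $h$.

For $\kappa=1$, minimize $h$ on $\mathbf R$ without constraints. The exceptional point is $w=1$, and $w=2$ is a second-order KKT point that is not a global minimizer.

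Let $k\ge1$. Let $b_1,\dots,b_k$ be the standard basis of $\mathbf R^k$ and $b_{k+1}=-(b_1+\dots+b_k)$. Then $\sigma(v):=\max_j\langle b_j,v\rangle\ge c_0|v|$ for some $c_0>0$. Put $\psi(u)=(\max\{0,u^2-1\})^3$. In the variables $(u,v,w,s)$ consider the problem

$$\text{Minimize } s\quad\text{subject to}\quad h(v,w)+u\langle b_j,v\rangle+u^2(w-2)^2+\psi(u)-s\le0,\quad j=1,\dots,k+1 .$$

Its feasible set is the epigraph of the continuous coercive function

$$\varphi(u,v,w)=h(v,w)+\sigma(uv)+u^2(w-2)^2+\psi(u).$$

Increasing $s$ strictly decreases all the constraints. This proves property 1.

At a Fritz John point the equation in $s$ gives $\lambda_0=\sum_{j\ge1}\lambda_j=1/2$. Each active constraint satisfies $u\langle b_j,v\rangle=\sigma(uv)$. Multiplying the equation in $u$ by $u$, we obtain

$$\sigma(uv)+2u^2(w-2)^2+u\psi'(u)=0 .$$

All three terms are nonnegative, so there are two cases.

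*Case $u\ne0$.* Then $|u|\le1$, $v=0$, $w=2$ and $s=8$. Near such a point, for some constant $C$,

$$\varphi(u',v',w')\ge h(0,w')-C|v'|^2+c_0|u'||v'|\ge8 .$$

So the point is a local minimizer. Take $\lambda_0=1$ and equal multipliers $1/(k+1)$ for the constraints. Then

$$L=h+u^2(w-2)^2+\psi(u),$$

and $\nabla L$ vanishes at the point. A critical direction satisfies $\sigma(u\,d_v)\le d_s\le0$, whence $d_v=0$. Along it $L\ge8$ for small $t>0$, so $L''\ge0$. The point is therefore a second-order KKT point.

*Case $u=0$.* Then $\nabla h(v,w)=0$, so $v=0$ and $w\in\{1,2,-3\}$. All the constraints are active and have gradient $(0,0,0,-1)$. Hence the quantity $\kappa(x)$ equals $k+1$, and $E(x)=\{d_s=0\}$. On the $(v,w)$-subspace every Lagrangian Hessian is a positive multiple of $\nabla^2h$.

For $w=-3$ we have a global minimizer, with value $-117$. For $w=1$ we have $\nu\ge k+1$, so this point is a deep saddle. For $w=2$ we have $\nu\ge k$, and equal multipliers give exactly $k$ negative eigenvalues. This is the point $x^*$, and property 2 follows.

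The points of the first case have value $8>-117$, which proves property 3. □

The compactness condition cannot be omitted either.

**Example 2.** The classical function $f_0=x_1^2+x_2^2(1+x_1)^3$ on $\mathbf R^2$ has the origin as its only critical point. The Hessian there is positive definite, so the origin is a second-order KKT point. Conditions (H1) and (H3) hold. Nevertheless $f_0$ is unbounded below.

## 6. Comparison remarks

For $\beta=+\infty$, Theorem 2 is the scalar sufficient condition of Ivanov [9] for second-order KKT-pseudoconvex problems, stated with upper derivatives. It contains Theorem 1. The new content is the case of finite $\beta$, where the comparison with distant points is removed at the price of (H1)–(H3). Second-order invexity [8] characterizes the problems whose second-order KKT points are global minimizers, through a condition on pairs of points. Corollary 1 gives a local test for this global property.

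In Definition 1 convexity is required of the feasible set rather than of the constraint functions, as in Lasserre [13]. The passage from local to global convexity goes back to Tietze [19].

Without constraints, and with compact sublevel sets, Proposition 1 is close to known results. Pucci and Serrin [16] treated functions all of whose critical points are local minimizers. Thoma, Shen and He [18] proved connectedness of the sublevel sets of invex functions that increase at infinity. The role of index one at a mountain pass is known from Hofer [7] and Lazer and Solimini [14]. For nondegenerate constrained problems with linearly independent active gradients, the corresponding conclusion follows from Morse theory [10]. Related stability theory under the Mangasarian–Fromovitz condition works with strongly stable stationary points [12]. Our hypotheses allow nonisolated Fritz John points, nonunique multipliers, $\lambda_0=0$ and unbounded sublevel sets. Second derivatives in the classical sense are needed only near the deep saddles.

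Bounds for the index of a Lagrangian Hessian in terms of a corank are known at local minimizers; see Arutyunov [3]. Step 1 of Lemma 5 is a version of that idea which is uniform under shifts of the data. Lemma 4 comes from [1,2]. To our knowledge, the local connectedness statement of Lemma 5, the resulting global criterion, and the exactness of the bound $\max\{2,\kappa\}$ have not appeared before.
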